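# Design and operation of monotone water networks with tanks: A sharp error bound for every horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mixed-integer linear models of water networks linearize the Hazen-Williams equation and advance tank levels in discrete steps. Tanks integrate the resulting flow errors, so longer horizons appear to demand finer models. We show that they do not, on any topology, if every pipe, pump and valve follows a time schedule and relates its flow monotonically to the head difference across it. Let $\epsilon$ be the largest head-loss error along a route plus twice the largest level change in one step. For cylindrical tanks of areas $A_1\le\dots\le A_k$, the level error never exceeds $\Gamma\epsilon$, where

$$\Gamma=\prod_{j=1}^k\Big(1+\frac{A_j}{A_1+\dots+A_j}\Big)-1 .$$

This constant is best possible for every list of areas. It equals $k$ for equal tanks and is at most $2^k-1$. For bounded data, a number of breakpoints and a time step that do not depend on the horizon therefore yield plans that are feasible for the nonlinear continuous-time model. Their cost per unit time is nearly as low as that of any plan that keeps a small margin from the head limits. A similar guarantee holds for rounding fractional pump schedules when switching is unrestricted. The bound can fail if a valve regulates pressure to a set point.

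*Keywords:* Hazen-Williams equation; Piecewise linear approximation; Pump scheduling; Storage tanks.

## 1. Introduction and background

Choosing pipe diameters and pump schedules leads to nonconvex mixed-integer nonlinear programs (MINLPs). A common remedy is to replace the head-loss curves by piecewise linear functions and solve a mixed-integer linear program (MILP). The resulting plan is then carried out on a network that obeys the original curves. It is useful only if the true pressures and tank levels stay close to the predicted ones.

Bragalli et al. (2012) report that this is difficult to achieve in urban network design. For produced water networks, Choudhary et al. (2026) prove that an MILP solution can always be repaired by adjusting relief valves, and they bound the loss in cost. In the formulation they analyze, no water is stored from one period to the next, so each period is repaired separately. They point out that the pump scheduling MILPs of Shao et al. (2024) and Thomas & Sela (2024) come without theoretical guarantees. Other work on scheduling uses relaxations and checks candidate schedules against the nonlinear equations (Bonvin et al., 2021; Tasseff et al., 2024).

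Storage changes the problem. An error in a head loss misdirects some water, that water remains in a tank, and the next period adds a new error. Estimates based on Grönwall's inequality grow exponentially with the horizon. The nonexpansiveness of monotone flow networks (Como et al., 2015) leads to linear growth. Stability margins such as those of Taha & Kazma (2026) apply near an operating point with fixed pump and valve modes. An optimizer, however, may switch modes in any pattern, and it may isolate tanks so that their errors do not decay at all.

We consider networks in which each element relates its flow monotonically to the head difference across it and is operated on a time schedule. Our contributions are as follows:

- We bound the errors in levels, heads and flows uniformly over all horizons and schedules (Proposition 3.1). The amplification factor $\Gamma$ depends only on the areas of the cylindrical tanks. No decay rate, Lipschitz constant or assumption on cycles is needed.

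- We show that the level bound is exact for every list of areas and for each tank, already on a star network (Proposition 3.2).

- We obtain MILPs whose plans are feasible for the exact dynamics without repair, and nearly optimal relative to plans with a margin (Proposition 4.1). For bounded data, the breakpoints and the time step do not depend on the horizon. When switching is unrestricted, fractional schedules can be rounded with a similar guarantee (Proposition 4.2).

Our analysis confines the error to an invariant polytope. Invariant convex sets play a similar role for the Skorokhod problem (Dupuis & Ishii, 1991), and Anshelevich et al. (2008) prove stability of load balancing by bounding the load of every subset of nodes. Our lower bound uses successive projections onto hyperplanes, whose orbits are known to be bounded (Aharoni et al., 1984; Meshulam, 1996). What we add is the connection to hydraulic approximation, a polytope that is optimal for arbitrary areas, and the matching construction. The rounding result can be compared with that of Sager et al. (2012), which applies to general smooth systems but has a constant exponential in the horizon.

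Section 2 formulates the problem. Section 3 proves the error bound and its sharpness. Section 4 derives the guarantees for optimization models, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Problem setting

The network has reservoirs $R$, cylindrical tanks $K=\{1,\dots,k\}$, junctions $J$, and arcs $\mathcal A$. Reservoirs and tanks are called *storage nodes*. Reservoir heads, initial tank levels and demands are given, with levels measured as heads. Demands may have either sign, so both consumers and produced water sources are allowed.

The horizon $[0,T]$ is divided into periods, within which the data are constant. A *plan* assigns to each arc, in each period, one of finitely many *settings*, such as a diameter, a pump speed or a valve position. The set $\Pi$ of allowed plans is described by mixed-integer linear constraints. These can keep diameters fixed over time or limit the number of switches.

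A setting determines a resistance $r_a>0$, an added head $p_a$, and a closed interval $I_a$ of possible flows. An *open pipe* has $p_a=0$ and $I_a=\mathbb R$. A pump has $p_a>0$, and a relief valve with a prescribed drop has $p_a<0$. A check valve has $I_a=[0,\infty)$, a flow control valve has a bounded interval, and a closed arc has $I_a=\{0\}$.

### 2.2. Mathematical formulation

Table 1 lists the remaining notation. Let $\varphi(q)=\operatorname{sign}(q)|q|^\alpha$ with $1<\alpha\le2$. The Hazen-Williams equation has $\alpha\approx1.85$.

Table 1: *Sets, parameters, and variables*

| Symbol | Meaning |
|---|---|
| $J_0\subseteq J$ | Junctions with head limits |
| $A_1\le\dots\le A_k$ | Cross-sectional areas of the tanks |
| $d_v$, $H_v$ | Demand and reservoir head at node $v$ |
| $c_0(\pi)$ | Installation and fixed operating cost of plan $\pi$ |
| $c_a$ | Cost per unit volume on arc $a$, depending on period and setting |
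| $q_a$, $\operatorname{in}_v(q)$ | Flow on arc $a$ and net inflow at node $v$ |
| $h_v$, $y_v$ | Head at node $v$ and level of tank $v$ |
| $\nu_a$ | Head difference held by an arc at its flow limit |

The design and operation problem is

$$\min_{\pi\in\Pi}\ c_0(\pi)+\int_0^T\sum_{a\in\mathcal A}c_aq_a\,dt \tag{1}$$

subject to the following constraints at every time $t$:

$$\operatorname{in}_v(q)=d_v\qquad v\in J \tag{2}$$

$$h_i-h_j=r_a\varphi(q_a)-p_a+\nu_a\qquad a=(i,j)\in\mathcal A \tag{3}$$

$$q_a\in I_a,\quad \nu_a(q'-q_a)\le0\ \text{ for all }q'\in I_a\qquad a\in\mathcal A \tag{4}$$

$$h_v=H_v\qquad v\in R \tag{5}$$

$$h_v=y_v\qquad v\in K \tag{6}$$

$$A_v\big(y_v(t)-y_v(0)\big)=\int_0^t\big(\operatorname{in}_v(q)-d_v\big)\,dt'\qquad v\in K \tag{7}$$

$$h_v^{\min}\le h_v\le h_v^{\max}\qquad v\in K\cup J_0 \tag{8}$$

Constraints (2) conserve flow. Constraints (3) and (4) describe the arcs, and $\nu_a$ vanishes unless $q_a$ is an endpoint of $I_a$. Constraints (5)–(7) describe storage, and (8) contains the level and pressure limits.

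A solution of (2)–(5) at one time is a *snapshot*. A solution of (2)–(7) is an *exact trajectory*. We assume that, under every allowed plan, some flows $q_a\in I_a$ satisfy (2) in each period. Every plan then has an exact trajectory (Appendix A). We also assume that each junction in $J_0$ is always joined to a storage node by open pipes, so that its head is determined.

## 3. Approximate trajectories and analysis

### 3.1. Approximate trajectories

Fix a plan and numbers $\eta_a\ge0$ and $\Delta\ge0$. An *approximate snapshot* $(\hat q,\hat h,\hat\nu)$ satisfies (2), (4) and (5), and satisfies (3) up to an additive error of at most $\eta_a$.

An *approximate trajectory* has an approximate snapshot at every time, with integrable flows. Its levels $\hat y$ are computed from $\hat q$ by (7), starting from the given initial levels. In place of (6), we require

$$|\hat h_v-\hat y_v|\le\Delta\qquad v\in K. \tag{9}$$

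The errors $\eta_a$ cover linearization, as well as inaccurate roughness values and pump curves. The lag $\Delta$ covers time stepping, in which the network sees the levels from the start of the current step. Within these bounds, the errors may vary arbitrarily in time.

A *route* is a simple path whose interior nodes are junctions, or a simple cycle with at most one storage node. Arc directions are ignored. Define

$$E=\max_{\text{routes }P}\ \sum_{a\in P}\eta_a,\qquad \epsilon=E+2\Delta .$$

Any upper bound on $E$, such as $\sum_a\eta_a$, can be used in its place in the error bounds.

The tank areas enter through the following quantities:

$$S_j=A_1+\dots+A_j,\qquad G_1=1,\qquad g_j=\frac{A_jG_j}{S_j},\qquad G_{j+1}=G_j+g_j .$$

We set

$$\Gamma=g_1+\dots+g_k=G_{k+1}-1=\prod_{j=1}^k\Big(1+\frac{A_j}{S_j}\Big)-1. \tag{10}$$

### 3.2. Analytical results

Our main result compares an approximate and an exact trajectory of the same plan.

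**Proposition 3.1.** *For every network of Section 2, every horizon, every plan and every approximate trajectory, the following bounds hold at all times:*

$$|\hat y_v-y_v|\le(\Gamma+1-g_v)\,\epsilon\le\Gamma\epsilon\qquad v\in K, \tag{11}$$

$$|\hat h_v-h_v|\le(\Gamma+1)\,\epsilon\qquad v\in K\cup J_0, \tag{12}$$

$$r_a|\varphi(\hat q_a)-\varphi(q_a)|\le(2\Gamma+1)\,\epsilon\qquad a\in\mathcal A. \tag{13}$$

The proof rests on two lemmas. The first shows that misdirected water cannot move from one storage node to another whose head error is larger by more than $E$.

**Lemma 1.** *Consider a snapshot and an approximate snapshot with the same settings and data, and let $w=\hat h-h$.*

*(a) Let $U\subseteq K$. If $w_u>w_v+E$ for every $u\in U$ and every storage node $v\notin U$, then $\sum_{u\in U}\operatorname{in}_u(\hat q-q)\le0$. The same holds with $w$ and $\hat q-q$ both negated.*

*(b) If $|w_v|\le B$ at all storage nodes, then $r_a|\varphi(\hat q_a)-\varphi(q_a)|\le2B+E$ on every arc, and $|w_v|\le B+E$ for every $v\in J_0$.*

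*Proof.* Write $D_a=r_a|\varphi(\hat q_a)-\varphi(q_a)|$. If $\hat q_a>q_a$ on $a=(i,j)$, then (4) gives $\hat\nu_a\ge0\ge\nu_a$. Subtracting the two versions of (3) yields

$$w_j\le w_i+\eta_a-D_a. \tag{14}$$

If $\hat q_a<q_a$, the same inequality holds with $i$ and $j$ exchanged. Thus (14) holds whenever an arc is traversed in the direction of a nonzero difference $\hat q_a-q_a$. On an open pipe with $\hat q_a=q_a$, it holds in both directions.

The flow $\hat q-q$ is conserved at junctions. Decompose it into directed paths and cycles, and cut these at every storage node. Each piece is a route that either joins two storage nodes or is closed. Summing (14) along a piece $P$ gives

$$w_{\rm end}+\sum_{a\in P}D_a\le w_{\rm start}+E .$$

Under the hypothesis of (a), no piece starts outside $U$ and ends in $U$. This proves (a), and the negated statement is symmetric. Every arc with $D_a>0$ lies on a piece, which gives $D_a\le2B+E$.

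Now let $v\in J_0$. Let $X$ be the set of nodes from which $v$ can be reached by the two kinds of traversal described above. Suppose that $X$ contains no storage node. No positive amount of $\hat q-q$ enters $X$, so conservation forces $\hat q-q$ to vanish on every arc with exactly one end in $X$. One of these arcs is an open pipe, because $v\in J_0$. Its other end then belongs to $X$, a contradiction.

Hence such traversals lead from a storage node to $v$, and a shortest sequence of them is a route. Summing (14) gives $w_v\le B+E$. The lower bound is symmetric. □

We next assign to every set of tanks a budget for its total volume error. The budgets are chosen so that a set can exhaust its budget only when its level errors are separated from all the others. Let $\rho_j=G_j/S_j=g_j/A_j$ and

$$F(U)=\frac12\sum_{u\in U}A_u\Big(G_{k+1}+\sum_{x\in K\setminus U}A_x\,\rho_{\max(u,x)}\Big)\qquad U\subseteq K. \tag{15}$$

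**Lemma 2.** *We have $g_u\ge1$ and $F(\{u\})=A_u(\Gamma+1-g_u)$ for every tank $u$. Moreover, suppose that $M>0$ and $e\in\mathbb R^K$ satisfy $\sum_{u\in X}A_ue_u\le MF(X)$ for all $X\subseteq K$, with equality for $X=U$. Then*

$$e_u\ge M\quad\text{and}\quad e_u-e_v\ge M\qquad u\in U,\ v\in K\setminus U .$$

*Proof.* Since $A_j\le A_{j+1}$, we have $G_{j+1}=\rho_j(S_j+A_j)\le\rho_jS_{j+1}$. Hence $\rho_j$ is nonincreasing in $j$. Put $\mu_{ux}=A_x\rho_{\max(u,x)}$. This is nonincreasing in $u$, it satisfies $\mu_{uu}=g_u$, and

$$\sum_{x\in K}\mu_{ux}=\rho_uS_u+\sum_{x>u}g_x=G_{k+1}-g_u. \tag{16}$$

It follows that $g_u\ge g_1=1$ and that $F(\{u\})=A_u(G_{k+1}-g_u)$. Because the rows of $\mu$ are ordered entrywise, (16) also gives

$$\sum_{x\in K}|\mu_{ux}-\mu_{vx}|=|g_u-g_v|. \tag{17}$$

For each tank $i$, let $m_i=\sum_{x\notin U}\mu_{ix}-\sum_{x\in U}\mu_{ix}$. Compare the equality for $U$ with the inequalities for $U\setminus\{u\}$ and $U\cup\{v\}$. This gives

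$$\frac{e_u}{M}\ge\frac{F(U)-F(U\setminus\{u\})}{A_u}=\frac{G_{k+1}+m_u+g_u}{2},$$

$$\frac{e_v}{M}\le\frac{F(U\cup\{v\})-F(U)}{A_v}=\frac{G_{k+1}+m_v-g_v}{2}.$$

By (16), $m_u\ge g_u-G_{k+1}$, so $e_u/M\ge g_u\ge1$. By (17), $m_u-m_v\ge-|g_u-g_v|$, so

$$\frac{e_u-e_v}{M}\ge\frac{g_u+g_v-|g_u-g_v|}{2}=\min\{g_u,g_v\}\ge1 .$$

□

*Proof of Proposition 3.1.* Let $e=\hat y-y$ and

$$M(t)=\max_{\emptyset\ne U\subseteq K}\ \frac{\sum_{u\in U}A_ue_u(t)}{F(U)} .$$

The function $M$ is a maximum of finitely many absolutely continuous functions, and $M(0)=0$. At almost every time, all these functions and $M$ are differentiable, and (7) gives

$$M'(t)=\frac1{F(U)}\sum_{u\in U}\operatorname{in}_u(\hat q-q)$$

for any maximizing set $U$.

Suppose that $M(t)>\epsilon$ at such a time. Set $e_v=0$ at reservoirs. By Lemma 2, $e_u-e_v>E+2\Delta$ for every $u\in U$ and every storage node $v\notin U$. By (9), the head errors satisfy $w_u-w_v>E$. Lemma 1(a) then gives $M'(t)\le0$.

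Thus $M$ is nonincreasing on every interval on which it exceeds $\epsilon$. Since it starts at zero, it never exceeds $\epsilon$. Taking $U=\{v\}$ gives $e_v\le(\Gamma+1-g_v)\epsilon$. The same argument applies to $-e$, which proves (11). Finally, (12) and (13) follow from (9) and Lemma 1(b) with $B=\Gamma\epsilon+\Delta$. □

**Remark** (Size of the constant). *We have $1\le g_j=\rho_jA_j\le A_j/A_1$, and each factor in (10) is at most 2. Therefore*

$$k\le\Gamma\le\min\{2^k-1,\ S_k/A_1\}.$$

*Equal tanks give $\Gamma=k$. Areas in the ratio $1:2:4$ give $\Gamma=89/21$. The value $2^k-1$ is approached when each tank is much larger than the previous one.*

We next show that (11) cannot be improved for any tank or any list of areas. The construction uses ordinary interpolation of the head-loss curve and no time stepping.

**Proposition 3.2.** *Fix areas $A_1\le\dots\le A_k$. Let $\psi$ be a piecewise linear interpolant of $\varphi$ on an interval $[0,Q]$, extended by $\varphi$ beyond $Q$. There is a star network with these tanks, one reservoir and $2k-1$ pumps for which replacing $\varphi$ by $\psi$ has the following effect. For every tank $v$, the supremum of $\hat y_v-y_v$ over horizons, demands and plans equals $(\Gamma+1-g_v)E$, with $\Delta=0$.*

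*Proof.* Call the reservoir $0$, and let its head and all initial levels be zero. Install a pump $(1,b)$ for each $b\in\{0,2,\dots,k\}$ and a pump $(j,1)$ for each $j\in\{2,\dots,k\}$. Let $q_0>0$ maximize $\psi-\varphi$. Every pump has resistance $r$ and added head $r\varphi(q_0)$. Its interval is $[0,\infty)$ when on and $\{0\}$ when off. All routes are single arcs, so $E=r(\psi(q_0)-\varphi(q_0))$. Choose units in which $E=1$.

Run one pump at a time. While $(i,j)$ runs, supply $q_0$ at $i$, and withdraw $q_0$ at $j$ if $j$ is a tank. The exact levels then remain zero. Write $e=\hat y$ and $e_0=0$. The approximate pump flow $\hat q$ is a continuous nondecreasing function of $e_i-e_j$, and $\hat q-q_0$ has the sign of $e_i-e_j-1$. The excess $\hat q-q_0$ moves from $i$ to $j$. Hence $e_i-e_j$ tends to $1$ as the pump keeps running.

Give $\mathbb R^K$ the inner product $\sum_uA_ue_ue'_u$. Suppose that an affine subspace $L$ is defined by prescribing all differences $e_i-e_j$ within a set $X$ of storage nodes. The orthogonal projection onto $L$ is then the unique map into $L$ that changes only the tanks in $X$ and, if $0\notin X$, preserves $\sum_{u\in X}A_ue_u$.

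Let $\mathcal E$ be the closure of the set of error vectors reachable in this way. Call an affine subspace *attainable* if the projection onto it maps $\mathcal E$ into itself. Since projections are continuous, the hyperplane $\{e_i-e_j=1\}$ is attainable for each pump $(i,j)$. Alternating projections onto two intersecting affine subspaces converge to the projection onto their intersection (von Neumann, 1950). Thus a nonempty intersection of two attainable subspaces is attainable.

For $1\le j\le k$ and $b\in\{0,j+1,\dots,k\}$, define

$$L_{j,b}=\{e:\ e_u-e_b=g_u+\dots+g_j\ \text{ for }u=1,\dots,j\}.$$

We show by induction on $j$ that all these subspaces are attainable. The pump $(1,b)$ settles $j=1$. For $j\ge2$, the subspace

$$L'_{j,b}=L_{j-1,b}\cap\{e_j-e_1=1\}$$

is attainable, and $e_j-e_b=G_j$ on it. Project first onto $L'_{j,b}$ and then onto $L_{j-1,j}$. The second projection leaves $e_b$ unchanged. If $\theta$ is the new value of $e_j-e_b$, it raises each of the tanks $1,\dots,j-1$ by $\theta$ and lowers tank $j$ by $G_j-\theta$. It preserves volume, so

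$$S_{j-1}\theta=A_j(G_j-\theta),\qquad\text{that is,}\qquad\theta=g_j .$$

The result therefore lies in $L_{j,b}$. The composition changes only tanks in $\{1,\dots,j,b\}$ and preserves their volume if $b\ne0$. It is thus the projection onto $L_{j,b}$, which completes the induction.

The subspace $L_{k,0}$ is the single point $e^*$ with $e^*_u=g_u+\dots+g_k$. Hence $e^*\in\mathcal E$, and $e^*_1=\Gamma$ settles the first tank.

For $v\ge2$, let $b=v+1$, or $b=0$ if $v=k$. Then $e^*\in L_{v,b}$. The calculation above shows that $\sum_{u\le v}A_u(e_u-e_b)$ has the same value on $L_{v,b}$ and on $L'_{v,b}$. Projecting $e^*$ onto $L'_{v,b}$ therefore leaves $e_b$ unchanged and gives $e_v=e^*_b+G_v=\Gamma+1-g_v$. Proposition 3.1 supplies the matching upper bound. □

**Remark** (Other tank shapes). *A bound independent of the horizon also holds when cross-sections vary with height between $A_{\min}>0$ and $\kappa A_{\min}$. Let $b_{k+1}=0$ and $b_i=\kappa(1+b_{i+1})$. In the definition of $M$, use the volume errors and the budgets $F(U)=A_{\min}(b_1+\dots+b_{|U|})$. If $M>0$ and a maximizing set $U$ has $i$ tanks, then $e_u\ge Mb_i/\kappa=M(1+b_{i+1})$ on $U$ and $e_v\le Mb_{i+1}$ elsewhere. The proof of Proposition 3.1 then gives $|e_v|\le(\kappa+\dots+\kappa^k)\epsilon$.*

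**Remark** (Pressure regulation). *It is essential that (3) involves only head differences. Let a tank with constant inflow $q_0$ discharge through a valve that holds its outlet head at a set point, and then through a pipe into a reservoir. Choose the set point so that the exact flow is $q_0$. If $q_0$ is not a breakpoint, the interpolated pipe carries a smaller constant flow. The level error then grows linearly in time.*

## 4. Guarantees for optimization models

### 4.1. A piecewise linear approximation

Fix a tolerance $\tau>0$. For each arc and setting, choose $Q_a$ so that

$$r_aQ_a^\alpha\ge r_a|q_a|^\alpha+\tau \tag{18}$$

in every snapshot whose tank heads satisfy (8). Let $\psi_a$ interpolate $\varphi$ at the points $\pm Q_a(\ell/N)^{2/\alpha}$ for $\ell=0,\dots,N$, and let it equal $\varphi$ outside $[-Q_a,Q_a]$.

To bound the error, let $q=(1-\theta)b+\theta b'$ lie between consecutive nonnegative breakpoints. Concavity gives $q^{\alpha/2}\ge(1-\theta)b^{\alpha/2}+\theta b'^{\alpha/2}$. Squaring this inequality yields

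$$0\le\psi_a(q)-\varphi(q)\le\theta(1-\theta)\big(b'^{\alpha/2}-b^{\alpha/2}\big)^2\le\frac{Q_a^\alpha}{4N^2}.$$

Give each arc the largest value of $r_aQ_a^\alpha$ over its settings, and let $W$ be the largest total along a route. Then $E\le W/(4N^2)$.

Divide the periods into steps of length $\Delta_t$. Step $n$ has one snapshot $(\hat q^n,\hat h^n)$, with $\psi_a$ in place of $\varphi$ and with $|\hat q_a^n|\le Q_a$. The steps are linked by

$$\hat h^n_v=\hat y^n_v,\qquad A_v(\hat y_v^{n+1}-\hat y_v^n)=\Delta_t\big(\operatorname{in}_v(\hat q^n)-d_v\big)\qquad v\in K. \tag{19}$$

This is the explicit update used in extended-period simulation (Rossman, 2000). We tighten both sides of (8) by $\tau$ and keep the objective (1). Given the flows, the heads solve a system of difference constraints, so they can be restricted to a sufficiently large box. Each arc law is then a finite union of segments, and the usual convex combination formulation gives an MILP.

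Let $\sigma$ bound the rate of change of every level when $|q_a|\le Q_a$ on all arcs. Let $C$ be the largest value of $2\sum_a|c_a|r_a^{-1/\alpha}$ over periods and settings. Finally, let $z(2\tau)$ be the optimal value of (1)–(8) with both sides of (8) tightened by $2\tau$.

**Proposition 4.1.** *Suppose that*

$$(\Gamma+1)\Big(\frac{W}{4N^2}+2\sigma\Delta_t\Big)\le\tau. \tag{20}$$

*(a) The plan of every feasible MILP solution is feasible for (1)–(8).*

*(b) If $z(2\tau)$ is finite, then the MILP is feasible, and the true cost of an optimal MILP plan is at most $z(2\tau)+2CT\tau^{1/\alpha}$.*

*(c) Suppose that a feasible MILP solution returns the tanks to their initial levels and that the data repeat with period $T$. Then its plan can be repeated forever without the exact trajectory violating (8).*

*Proof.* Hold each snapshot of an MILP solution constant during its step, and interpolate the levels linearly. This is an approximate trajectory with $\Delta=\sigma\Delta_t$. By (12) and (20), its heads on $K\cup J_0$ are within $\tau$ of the exact heads, which proves (a). In case (c), repeating it gives an approximate trajectory on arbitrarily long horizons, so the same argument applies.

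By (13), $r_a|\varphi(\hat q_a)-\varphi(q_a)|\le2\tau$. Since $|\varphi(\hat q)-\varphi(q)|\ge2(|\hat q-q|/2)^\alpha$, we obtain $|\hat q_a-q_a|\le2(\tau/r_a)^{1/\alpha}$. The MILP cost and the true cost therefore differ by at most $CT\tau^{1/\alpha}$.

For (b), take a plan attaining $z(2\tau)$ and compute its linearized snapshots step by step. They exist by Appendix A. Suppose that the steps before $n$ are feasible for the MILP and that $\hat y^n$ satisfies (8). Compare snapshot $n$ with the exact snapshot having the same tank heads. Lemma 1(b) with $B=0$, together with (18) and $E\le\tau$, gives $|\hat q^n_a|\le Q_a$. The levels thus change by at most $\sigma\Delta_t$, and Proposition 3.1 applies through the end of step $n$. The heads of that step on $K\cup J_0$ and the levels $\hat y^{n+1}$ are within $\tau$ of the exact values, so they satisfy the limits tightened by $\tau$.

By induction, the plan is feasible for the MILP, at cost at most $z(2\tau)+CT\tau^{1/\alpha}$. Applying the cost comparison to an optimal MILP solution proves (b). □

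**Remark** (Number of breakpoints). *Condition (20) holds when*

$$N\ge\sqrt{\frac{(\Gamma+1)W}{2\tau}},\qquad\Delta_t\le\frac{\tau}{4(\Gamma+1)\sigma}.$$

*Neither quantity depends on $T$ if demands and reservoir heads remain in a fixed bounded set. The order of $N$ is necessary for uniform accuracy. Any interpolant with $N$ pieces on $[0,Q]$ has error at least $\alpha(\alpha-1)Q^\alpha/(8N^2)$ at the midpoint of its longest piece. In the network that Proposition 3.2 builds for it, level errors of at most $\tau$ on all horizons thus require $N^2\ge\alpha(\alpha-1)\Gamma W/(8\tau)$, where $W=rQ^\alpha$.*

### 4.2. Rounding fractional schedules

Relaxing the choice of settings is a further approximation covered by Proposition 3.1. In this subsection the design is fixed. The combination $s$ of pump and valve settings can be chosen independently in each step, and there are no switching costs.

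A *fractional schedule* has levels $\bar y^n$, starting from the initial levels, and weights $\lambda_{ns}\ge0$ with $\sum_s\lambda_{ns}=1$. Consider the linearized snapshot of step $n$ with settings $s$ and tank heads $\bar y^n$. Let $f_{ns}\in\mathbb R^K$ be the level change it produces in one step, and let $\gamma_{ns}$ be the cost of that step. We require

$$\bar y^{n+1}=\bar y^n+\sum_s\lambda_{ns}f_{ns}.$$

The schedule is *feasible* if every snapshot of positive weight satisfies $|\hat q_a|\le Q_a$ and the limits (8) tightened by $\tau$. Its operating cost is $\sum_{n,s}\lambda_{ns}\gamma_{ns}$. Let $\gamma>0$ bound $|\gamma_{ns}|$ over the snapshots of positive weight.

We use the following theorem of Bárány & Grinberg (1981). Let $V_1,V_2,\dots$ be subsets of the unit ball of a $d$-dimensional normed space, each containing $0$ in its convex hull. Then one can choose $x_n\in V_n$ so that every partial sum $x_1+\dots+x_n$ has norm at most $2d$.

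**Proposition 4.2.** *Suppose that*

$$(\Gamma+1)\Big(\frac{W}{4N^2}+(8k+10)\,\sigma\Delta_t\Big)\le\tau .$$

*For every feasible fractional schedule, there is a plan with one combination of settings per step whose exact trajectory satisfies (8). Its true operating cost exceeds the fractional cost by at most $4(k+1)\gamma+CT\tau^{1/\alpha}$.*

*Proof.* Let $\bar f_n$ and $\bar\gamma_n$ be the weighted averages of $f_{ns}$ and $\gamma_{ns}$. Apply the theorem in $\mathbb R^{k+1}$, with the maximum norm, to

$$V_n=\Big\{\Big(\frac{f_{ns}-\bar f_n}{2\sigma\Delta_t},\ \frac{\gamma_{ns}-\bar\gamma_n}{2\gamma}\Big):\ \lambda_{ns}>0\Big\}.$$

This selects settings $s(n)$. Hold the snapshot of $s(n)$ during step $n$, and obtain $\hat y$ from its flows by (7). At the start of step $n$, the levels $\hat y$ are within $4(k+1)\sigma\Delta_t$ of $\bar y^n$. They move by at most $\sigma\Delta_t$ during the step, while the tank heads of the snapshot equal $\bar y^n$.

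We have thus constructed an approximate trajectory with $\Delta=(4k+5)\sigma\Delta_t$. By (12), the exact trajectory satisfies (8). The selected step costs sum to at most the fractional cost plus $4(k+1)\gamma$. The cost comparison in the proof of Proposition 4.1 adds at most $CT\tau^{1/\alpha}$. □

## 5. Conclusions

For scheduled networks of monotone elements with cylindrical tanks, we determined the exact worst-case factor by which storage amplifies head-loss errors into level errors. It depends only on the tank areas. Linearization, time stepping and the rounding of fractional schedules therefore admit guarantees whose accuracy requirements do not grow with the horizon, provided the data stay bounded.

These results concern accuracy. We have not carried out numerical experiments and make no claim about MILP solution times. Future work could seek smaller constants for a given network or under limits on switching, and identify the placements of pressure-regulating valves for which a uniform bound survives.

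## Appendix A. Existence of snapshots and trajectories

We recall the standard variational argument (Collins et al., 1978). Fix the settings, the data and the heads at storage nodes. Minimize

$$\sum_{a\in\mathcal A}\Big(r_a\int_0^{q_a}\varphi(x)\,dx-p_aq_a\Big)+\sum_{v\in R\cup K}h_v\operatorname{in}_v(q)$$

over the nonempty polyhedron defined by (2) and $q_a\in I_a$. The objective is differentiable, strictly convex and superlinear. The minimizer is therefore unique and depends continuously on the tank heads. Its optimality conditions are (3) and (4), with the junction heads as multipliers of (2). The same argument applies with $\psi_a$ in place of $\varphi$.

Let $q$ and $q'$ be the minimizers for tank heads $y$ and $y'$. Adding the two inequalities that express their optimality gives

$$\sum_{v\in K}(y_v-y'_v)\operatorname{in}_v(q-q')\le0 .$$

Within a period, (7) is thus a differential equation with a continuous, dissipative right-hand side. Peano's theorem gives a local solution. The displayed inequality gives uniqueness and, with $y'=0$, shows that $(\sum_vA_vy_v^2)^{1/2}$ grows at most linearly. The solution therefore extends through every period.
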